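# At Most One Partially Treated Sub-population: A Short Proof and a Correction for SIS Resource Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner who cannot afford to control every outbreak must decide whether to spread treatment or concentrate it. Dangerfield, Vyska and Gilligan studied this question for $n$ independent susceptible–infected–susceptible (SIS) epidemics, with resources allocated once to minimise long-term infection. We give a short proof of their structural result. If the budget cannot saturate every sub-population, an optimal allocation saturates some of them, gives the remainder to one other, and leaves the rest untreated. As in their analysis, the threshold amount of treatment counts as saturating. The proof needs no stability analysis, threshold formulae or second derivatives. The published statement also asserts that the remainder is too small to saturate any further sub-population. We show that this clause is false, even for two sub-populations that differ only in size. We give a necessary and sufficient condition for it to hold for every budget and every sub-collection of the sub-populations.

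## 1 Introduction

Treatment for an infectious disease is often in short supply, and the hosts that need it may fall into groups with different sizes, costs and transmission rates. Treating one host also protects others, so the benefit of a programme is not proportional to its size. It can therefore be better to concentrate a budget than to share it.

Several studies have examined this effect. Brandeau et al. (2003) considered non-interacting populations and characterised the optimal allocation in certain cases. For SIS epidemics with reallocation over time, Rowthorn et al. (2009) analysed two connected regions, and Anderson et al. (2010) gave conditions under which each year's budget should be focused on one group. Duijzer et al. (2018) derived allocation rules for vaccines from the convex–concave shape of the herd effect.

The closest work is Dangerfield et al. (2019), hereafter DVG, who considered a single allocation across $n$ independent SIS epidemics. They call a sub-population *saturated* when further resource cannot lower its long-term prevalence. Their main result (DVG, Sects. 2.3 and 2.3.2) has two clauses:

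- **(A)** The optimum saturates a set $S$ of sub-populations and gives all the remaining resource to one other sub-population.
- **(B)** The remaining resource cannot saturate any sub-population outside $S$ (DVG, Eq. 18).

Their argument classifies the equilibria and their basins of attraction, and computes the saturation threshold in four cases. It then locates the interior stationary point of the objective, shows that the Hessian there has a negative eigenvalue, and iterates on the boundary.

We address three questions:

- How little of the dynamics is needed to prove (A)?
- Is (B) true?
- Does the knapsack approximation of DVG depend on (B)?

We prove (A) for arbitrary $n$, heterogeneous parameters and all positive initial prevalences. The key observation is that more treatment cannot raise prevalence, and this alone identifies the equilibrium that an unsaturated sub-population reaches. An exchange of resource between two sub-populations then completes the proof. The exchange is not new: it is the classical reason that concave knapsack problems have solutions at vertices (see Moré and Vavasis 1991; Levi et al. 2014).

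We do not prove (B) as published, because it is false. Section 3 gives a counterexample and a sharp condition under which (B) holds. It also shows that the error bound for the knapsack approximation needs only (A).

## 2 Methods

### 2.1 Model

We use the model of DVG. Sub-population $i$ has size $N_i>0$, transmission rate $\beta_i>1$, treatment efficacy $\eta_i>0$, cost per treated host $k_i>0$ and initial prevalence $I_i(0)\in(0,1]$. (If $\beta_i\le 1$, $\eta_i=0$ or $I_i(0)=0$, treatment has no long-term effect and the sub-population can be omitted.) An amount $r_i\ge0$ of resource allows a proportion $\gamma_i=r_i/(k_iN_i)$ of its hosts to be treated at once.

Dropping the index, the prevalence satisfies

$$
\frac{dI}{dt}=f(I)-\eta\min(I,\gamma),\qquad f(y)=\beta y(C_0-y),\qquad C_0=1-\frac1\beta. \tag{1}
$$

We use two textbook facts about scalar autonomous equations with Lipschitz right-hand sides (Teschl 2012, Chap. 1). A bounded solution converges to an equilibrium. Lowering the right-hand side, with the initial value fixed, cannot raise the solution at any later time.

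The right-hand side of (1) is zero at $I=0$ and negative at $I=1$, so the solution stays in $[0,1]$. Hence $L(\gamma)=\lim_{t\to\infty}I(t)$ exists, is an equilibrium, and is non-increasing in $\gamma$. For $\gamma\ge1$, Eq. (1) is logistic and its limit is

$$
C_T=\max\Big\{0,\;1-\frac{1+\eta}{\beta}\Big\}.
$$

Define the saturation threshold by $\gamma_c=\inf\{\gamma\ge0: L(\gamma)=C_T\}$. By monotonicity, $L>C_T$ on $[0,\gamma_c)$ and $L=C_T$ on $(\gamma_c,\infty)$. Following DVG (Table 2), we count the threshold itself as saturating, so the long-term prevalence is

$$
I^\infty(\gamma)=\begin{cases}L(\gamma),&\gamma<\gamma_c,\\ C_T,&\gamma\ge\gamma_c.\end{cases} \tag{2}
$$

Restoring the index, let $w_i=k_iN_i\gamma_c^{(i)}$ be the cost of saturation, and let $G_i(r_i)=N_iI_i^\infty\big(r_i/(k_iN_i)\big)$ be the long-term number of infected hosts. Given a budget $M\ge0$, the problem is to

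$$
\text{minimise}\quad J(r)=\sum_{i=1}^nG_i(r_i)\qquad\text{subject to}\quad r_i\ge0,\quad\sum_{i=1}^n r_i\le M. \tag{3}
$$

The proof below applies equally if the budget must be spent in full.

### 2.2 Model Analysis

If $M\ge\sum_iw_i$, it is optimal to saturate every sub-population. Otherwise the optimum has the following form, which is clause (A).

**Theorem 1.** *Suppose $M<\sum_iw_i$. Then problem (3) has a global minimiser. For every local minimiser $r$, and hence every global one, there are a set $S$ and an index $m\notin S$ such that*

$$
r_i=w_i\quad(i\in S),\qquad r_m=M-\sum_{i\in S}w_i<w_m,\qquad r_i=0\quad\text{otherwise}.
$$

#### 2.2.1 Prevalence Below the Saturation Threshold

**Lemma 1.** *For $0\le\gamma<\gamma_c$,*

$$
I^\infty(\gamma)=\frac12\left(C_0+\sqrt{C_0^2-\frac{4\eta\gamma}{\beta}}\right). \tag{4}
$$

*Proof.* An equilibrium $y\le\gamma$ solves $f(y)=\eta y$. It is therefore $0$ or $1-(1+\eta)/\beta$, and so is at most $C_T$. Every other equilibrium solves $f(y)=\eta\gamma$. Thus

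$$
L(\gamma)>C_T\quad\Longrightarrow\quad f(L(\gamma))=\eta\gamma. \tag{5}
$$

Now take $\gamma<\gamma'<\gamma_c$. Then $L(\gamma')\le L(\gamma)$, while (5) gives $f(L(\gamma'))>f(L(\gamma))$. Since $f$ is increasing up to $C_0/2$, this forces $L(\gamma)>C_0/2$. So $L(\gamma)$ is the larger root of $f(y)=\eta\gamma$, which is (4). ∎

By (4), $G_i$ is continuous, strictly decreasing and strictly concave on $[0,w_i)$. By (2), it equals its minimum value throughout $[w_i,\infty)$.

#### 2.2.2 At Most One Sub-population is Partially Treated

*Proof of Theorem 1.* Each $G_i$ is continuous except possibly at $w_i$, where it takes its minimum value. Hence $J$ is lower semicontinuous and attains its minimum on the compact feasible set.

Let $r$ be a local minimiser. Since $M<\sum_iw_i$, some $j$ has $r_j<w_j$. If any resource were unspent, or held by a sub-population in excess of its threshold, moving a little of it to $j$ would lower $J$. So $\sum_ir_i=M$, and $r_i\le w_i$ for all $i$.

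Suppose that $0<r_p<w_p$ and $0<r_q<w_q$ with $p\ne q$. Let $r^{\pm}$ be obtained from $r$ by adding $\pm\varepsilon$ to $r_p$ and $\mp\varepsilon$ to $r_q$. For all small $\varepsilon>0$ both allocations are feasible, and strict concavity gives

$$
J(r^+)+J(r^-)<2J(r).
$$

One of them improves on $r$, a contradiction. So at most one index satisfies $0<r_i<w_i$. Take $S=\{i:r_i=w_i\}$, and let $m$ be that index, or $m=j$ if there is none. ∎

## 3 Results

We now turn to clause (B). In the notation of Theorem 1, it says that

$$
M-\sum_{j\in S}w_j<w_i\qquad\text{for every } i\notin S. \tag{6}
$$

This section uses the value of the threshold, which was not needed above. Appendix A shows that

$$
\gamma_c=\frac1\eta\max\big\{f(y):\ C_T\le y\le\max(C_T,I(0))\big\}>0. \tag{7}
$$

In particular $w_i>0$ and $G_i(0)=N_iC_0^{(i)}$. We write $v_i=N_i\big(C_0^{(i)}-C_T^{(i)}\big)$ for the reduction in infected hosts obtained by saturating sub-population $i$.

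### 3.1 The Optimum Can Leave an Affordable Sub-population Untreated

Take two sub-populations with $\beta_i=2$, $\eta_i=k_i=1$ and $I_i(0)=1/2$. Then $C_0=1/2$, $C_T=0$ and $\gamma_c=1/8$, and below the threshold

$$
I^\infty(\gamma)=\tfrac14\big(1+\sqrt{1-8\gamma}\big).
$$

Let $N_1=64$, $N_2=800$ and $M=99$, so that $w_1=8$ and $w_2=100$. Theorem 1 leaves two candidates:

$$
J(0,99)=32+200\,(1+0.1)=252,\qquad J(8,91)=0+200\,(1+0.3)=260.
$$

The unique optimum is $(0,99)$. It saturates neither sub-population, although the budget is more than twelve times the cost of saturating the first. Thus (6) fails.

The gap in the argument of DVG is the inference that, with no interior minimum, some sub-population must be saturated. The boundary of the region also contains the faces $r_i=0$, and in this example the optimum lies on one of them.

### 3.2 When is Further Saturation Impossible?

For $w_i<w_m$, define

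$$
D_{im}=G_m(w_m-w_i)-\lim_{x\uparrow w_m}G_m(x).
$$

This is the benefit that sub-population $m$ obtains from the last $w_i$ units of resource before saturation, excluding any jump at the threshold. It is explicit from (4) and (7).

**Theorem 2.** *The following are equivalent.*

1. *$v_i\ge D_{im}$ whenever $w_i<w_m$.*
2. *For every sub-collection of the sub-populations, and every budget too small to saturate all its members, every global minimiser of the corresponding problem (3) satisfies (6).*

*Proof.* Let $w_i<w_m$. If $m$ holds $x\in[w_i,w_m)$ and $i$ is untreated, transferring $w_i$ from $m$ to $i$ changes $J$ by $d(x)-v_i$, where

$$
d(x)=G_m(x-w_i)-G_m(x).
$$

By strict concavity, $d$ is strictly increasing on $[w_i,w_m)$, and its limit at $w_m$ is $D_{im}$.

Assume statement 1, and suppose that a global minimiser violates (6) at $i$. In the notation of Theorem 1, $w_i\le r_m<w_m$, so $i\ne m$ and $r_i=0$. The transfer changes $J$ by $d(r_m)-v_i<D_{im}-v_i\le0$, a contradiction.

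Conversely, suppose that $w_i<w_m$ and $v_i<D_{im}$. Take the sub-collection $\{i,m\}$ and a budget $M\in[w_i,w_m)$ with $d(M)>v_i$. By Theorem 1, the only candidates for $(r_i,r_m)$ are $(0,M)$ and $(w_i,M-w_i)$. The first is strictly better, and it violates (6). ∎

Since $D_{im}<v_m$, clause (B) holds whenever $w_i<w_m$ implies $v_i\ge v_m$. This covers the case of equal $w_i$ and the case of equal $v_i$. In particular, it covers sub-populations that differ only in initial prevalence, as in DVG (Sect. 3.3).

### 3.3 The Knapsack Approximation Does Not Need Clause (B)

DVG choose the saturated set by solving the knapsack problem

$$
V=\max\Big\{\sum_{i\in S}v_i:\ \sum_{i\in S}w_i\le M\Big\}.
$$

Their bound on the error from neglecting the remainder follows directly from Theorem 1.

**Corollary 1.** *Any feasible allocation that saturates a set attaining $V$ exceeds the minimum of $J$ by less than $\frac12\max_iN_iC_0^{(i)}$.*

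*Proof.* If $M\ge\sum_iw_i$, the allocation is optimal. Otherwise, put $J_0=\sum_iN_iC_0^{(i)}$. The allocation has $J\le J_0-V$. For a global minimiser as in Theorem 1, the set $S$ lowers $J_0$ by at most $V$. The remainder lowers it by less than $\frac12N_mC_0^{(m)}$, because the proof of Lemma 1 shows that unsaturated prevalence exceeds $C_0^{(m)}/2$. ∎

## 4 Discussion

The proof of Theorem 1 consists of one comparison between treatment levels and one exchange between sub-populations. Concave knapsack theory by itself would replace the stationary point and Hessian calculations of DVG, but it would still need to be told which equilibrium is reached. That is the laborious part, because capacity-limited treatment can produce bistability (Wang 2006; DVG, Appendix A). Lemma 1 recovers the formula of DVG without distinguishing parameter regimes or initial conditions. The initial prevalence enters only through the number $\gamma_c$, whose value the proof never uses.

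For the same reason, the argument does not depend on $f$ being quadratic. Let $f$ be continuously differentiable and strictly concave on $[0,1]$, with $f(0)=0$ and $f(1)<0$, and put $C_T=L(1)$. The equation $f(y)=\eta y$ has at most one positive root, and if there is one it equals $C_T$, so (5) still holds. The comparison in Lemma 1 then places $L(\gamma)$ on the decreasing branch of $f$. The inverse of that branch is continuous, strictly decreasing and strictly concave, so Theorem 1 holds unchanged.

The convention in (2) matters only at $\gamma=\gamma_c$, where a trajectory can stall at an equilibrium above $C_T$. If the literal limit $L$ is used instead, no allocation does better than the minimum in (3). That minimum is still achieved after giving each member of $S$ an arbitrarily small extra amount of resource. The counterexample does not rely on the convention: with $L$, the allocation $(0,99)$ still gives $252$, and every feasible allocation that saturates a sub-population gives at least $260$.

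The practical consequence of the correction is that an exact search must include sets $S$ to which another sub-population could still be added. Our arguments rely on the independence of the sub-populations and on a fixed allocation. We make no claim about coupled epidemics or reallocation over time.

## 5 Appendix

### A Formula for the Saturation Threshold

We prove (7), which combines the four cases of DVG (Table 2). Put $z=\max(C_T,I(0))$, and let $u$ maximise $f$ on $[C_T,z]$. This interval meets $(0,C_0)$, so $g=f(u)/\eta$ is positive. Write the right-hand side of (1) as

$$
\varphi(y)=\max\{f(y)-\eta y,\ f(y)-\eta\gamma\}.
$$

Suppose $\gamma>g$. Since $z\ge C_T$, we have $f(z)\le\eta z$. Also $f(z)<\eta\gamma$, so $\varphi(z)\le0$. The trajectory therefore stays at or below $z$, and $L(\gamma)\in[C_T,z]$. Hence $f(L(\gamma))\le\eta g<\eta\gamma$, and (5) gives $L(\gamma)=C_T$.

Suppose $0\le\gamma<g$, so that $\varphi(u)>0$. If $I(0)\ge u$, the trajectory can neither fall below $u$ nor converge to it, so $L(\gamma)>u\ge C_T$. If $I(0)<u$, then $u=z=C_T$. In that case $C_T$ is not an equilibrium, and again $L(\gamma)>C_T$.

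It follows that $\gamma_c=g$. ∎
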